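# Bundle Size Pricing with Correlated Valuations: A Tight Comparison with Mixed Bundling

Claude

*Autonomous unpublished manuscript*

Under bundle size pricing (BSP), a customer's payment depends on how many products he takes and not on which ones. We determine how much profit a firm can lose by using BSP in place of mixed bundling when valuations for $N$ products are additive and exchangeable but otherwise arbitrarily correlated. Suppose that customers may make repeat purchases, and that products either have zero marginal cost or can be returned at their common marginal cost. Then the worst-case ratio between the two profits is $\Theta(\log\log N)$, and the upper bound holds even against menus of lotteries. Component pricing, pure bundling and two-part tariffs can all lose a factor of order $\log N$. If valuations are i.i.d. given one of $m$ customer types and $N\to\infty$, the worst-case ratio is $\Theta(\log m)$. We extend the guarantee to clustered BSP and to products whose values differ in scale. The purchasing conditions are essential: without repeat purchases, or with positive costs and no returns, the ratio can be $2^{\Omega(N^{1/6})}$. Our method also answers a question of Chawla, Rezvan, Teng and Tzamos on pricing ordered products.

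## 1. Introduction

A firm with a large catalog often sells it by count. An image library offers plans for ten or a hundred downloads, and a theater offers subscriptions to any three or any five plays. The firm could instead price every subset of its catalog. This strategy, mixed bundling, requires $2^N-1$ prices for $N$ products, whereas bundle size pricing (BSP) requires at most $N$. It is natural to ask how much profit the other prices would bring.

Chu et al. (2011) found in numerical experiments with up to five products that the answer is usually very little. Abdallah et al. (2017) gave an explanation for large catalogs. With i.i.d. valuations and equal marginal costs, the normalized value of a customer's $n$ favorite products converges to a deterministic curve, and a single size extracts almost all of the surplus. They also solved the large-scale problem with two ordered customer types.

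This explanation relies on the firm facing almost no uncertainty about the customer's curve. Yet customers differ both in how many products they like and in how much they like them. Such differences make valuations correlated, and they do not average out as the catalog grows.

In this paper, we compare BSP with mixed bundling under an arbitrary distribution of valuation curves and for every finite $N$. Valuations are additive, and in the basic model they are *exchangeable*: their joint distribution is unchanged when the products are relabeled. Mixed bundling is free to treat the products asymmetrically, and it can gain a great deal by doing so. How much it gains depends on whether a customer can buy more than one offer. The table gives the worst-case ratio of the mixed bundling profit to the BSP profit for zero marginal costs.

| | $N$ exchangeable products | I.i.d. given one of $m\ge2$ types, $N\to\infty$ |
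|---|---|---|
| Repeat purchases allowed | $\Theta(\log\log N)$ | $\Theta(\log m)$ |
| One purchase only | between $2^{\Omega(N^{1/6})}$ and $2^N$ | between $\Omega(m/\log^3m)$ and $m$ |

Our main contribution is the first row. The best earlier guarantee that we know of in this setting is $O(\log N)$ (Chawla et al. 2019). Our upper bounds hold against all mechanisms that allow repeat purchases, including lotteries, and their constants are explicit. For example, with up to a million products, BSP with twenty sizes earns more than one sixth of the profit of any such mechanism. The orders in the first row are attained by concave price schedules, which are themselves immune to repeat purchases.

The first row also holds for a positive common marginal cost, provided that products can be returned at cost. Without returns, the lower bounds in the second row apply even if repeat purchases are allowed.

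Our second contribution is to relax exchangeability. If valuations are exchangeable only within each of $K$ clusters, clustered BSP loses a factor $O(\log K+\log\log N)$. Perturbing each net value arbitrarily within a factor $\rho$ costs a further factor $O(\rho)$. If exchangeable net values are multiplied by arbitrary product-specific weights, then $O(\log N)$ clusters restore the $O(\log\log N)$ guarantee. When costs differ within a cluster, these policies charge a size-dependent fee on top of cost.

## 2. Related Literature

The analysis of bundling with many products begins with Bakos and Brynjolfsson (1999) and Armstrong (1999). BSP was studied by Hitt and Chen (2005), Chu et al. (2011) and Abdallah et al. (2017). We take the formulation in terms of order statistics, and the clustered policy, from the last of these. Recent work on the exact optimality of selling by quantity includes Chen (2026) and, for uniform valuations, arXiv:2612.34781. Returns at cost were proposed by Ma and Simchi-Levi (2015).

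For independent valuations, the better of component pricing and pure bundling earns a constant fraction of the optimal revenue (Babaioff et al. 2020). No such guarantee is possible under correlation (Briest et al. 2010, Hart and Nisan 2019). For two exchangeable products, Babaioff et al. (2018) showed that asymmetric menus can beat symmetric ones by a factor approaching $5/4$.

The closest work to ours concerns *buy-many* mechanisms. Extending Briest et al. (2010), Chawla et al. (2019) proved that component pricing is within $O(\log N)$ of every buy-many mechanism. They also proved that no succinct class of mechanisms does better for general additive valuations. Under exchangeability the optimal component prices are equal, so their upper bound applies to BSP. Assadi et al. (2022) study a bounded number of purchases.

Chawla et al. (2022) obtained a factor $\Theta(\log K)$ when products form $K$ categories, each ordered by quality, and a customer uses at most one product per category. BSP is a pricing of ordered goods, namely the sizes. However, their theorem compares it only with lotteries over sizes, and not with mixed bundling of the underlying products. For additive customers who all rank the products in the same way, they proved an $\Omega(\log\log N)$ lower bound and asked whether component pricing attains it. We show that it does. Additivity matters for our results: with exchangeable unit-demand valuations, a uniform price can lose a factor of order $\log N$ (Cui et al. 2026).

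We borrow several tools. The random scaling of prices is due to Briest et al. (2010) and Chawla et al. (2019). Ben-Moshe et al. (2022) combine it with conjugate price functions and subadditivity across goods. The representation of a one-dimensional mechanism as a random posted price goes back to Myerson (1981). The monotonicity of BSP payments is due to Hart and Reny (2015), and the fact that symmetric mechanisms preserve ranks appears in Bikhchandani and Mishra (2024). Our lower bounds use equal-revenue weights and set systems with small intersections, both standard in this literature. The new steps are the reduction of an arbitrary asymmetric mechanism to about $\log_2N$ randomly priced blocks of ranks, and the exchangeable instances that defeat every BSP policy.

## 3. Bundle Size Pricing and Repeat Purchases

A risk-neutral firm sells $N$ products with marginal costs $c_i\ge0$. Since profit is linear in the market size, we consider one customer. He has additive valuations $X\in\mathbb R_+^N$, and his *net values* are $Y_i=(X_i-c_i)^+$. Let $V(n)$ be the sum of his $n$ largest net values.

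A *fee schedule* is a non-decreasing function $f:\{0,\dots,N\}\to[0,\infty]$ with $f(0)=0$. For a bundle of size $n$, the customer pays its cost plus $f(n)$. He picks the largest $n$ that maximizes $V(n)-f(n)$, and the firm earns $f(n)$. With a common cost $c$, this is BSP with prices $nc+f(n)$. We call $f$ *concave* if it is finite and concave, or if it sells nothing.

More generally, let the products be partitioned into clusters of sizes $N_1,\dots,N_K$. A *clustered BSP* policy applies a separate fee schedule to each cluster. If costs are equal within clusters, this is the policy of Abdallah et al. (2017), and $K=1$ is regular BSP. We denote the supremum of the expected profit by $\mathrm{BSP}(Y)$, and by $\mathrm{BSP}^{\rm cc}(Y)$ when the schedules must be concave.

We now describe the benchmark. The firm posts any menu of bundles or lotteries. The customer may buy as many offers as he likes. He may also return any unit for a refund equal to its marginal cost, which the firm then recovers. Returns play no role when costs are zero.

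A purchase plan is summarized by the probability $q_i$ of receiving each product and by the expected markup $\pi$ over cost. It gives the customer a surplus $Y\cdot q-\pi$ and the firm a profit $\pi$. Since he can carry out two plans in succession, his optimal plans satisfy the following definition, in which $\vee$ is the coordinatewise maximum.

**Definition 1.** A *repeat-purchase mechanism* is a measurable map $(q,\pi):\mathbb R_+^N\to[0,1]^N\times\mathbb R_+$ such that $u(y)=y\cdot q(y)-\pi(y)$ is non-negative and
$$u(y)\ \ge\ y\cdot\big(q(y')\vee q(y'')\big)-\pi(y')-\pi(y'')\qquad\text{for all }y,y',y''\in\mathbb R_+^N.\tag{1}$$
We let $\mathrm{OPT}(Y)$ be the supremum of $\mathbb E[\pi(Y)]$ over these mechanisms.

With zero costs, the class contains mixed bundling with any monotone subadditive prices. It also contains the adaptive and non-adaptive buy-many mechanisms of Chawla et al. (2019), after closing the menu if necessary so that optimal plans exist. Concave fee schedules are subadditive, so $\mathrm{BSP}^{\rm cc}(Y)\le\mathrm{OPT}(Y)$.

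Our bounds are stated in terms of
$$d_k=\lceil\log_2(N_k+1)\rceil,\qquad D=\sum_{k=1}^Kd_k.$$
For $x\ge1$, let $\gamma(x)$ be the root $\gamma\ge1$ of $\gamma=1+\ln(\gamma x)$. Then $\gamma(x)\le2+2\ln x$, and $\gamma(x)\sim\ln x$ as $x\to\infty$. All proofs are in the Appendix.

## 4. Bundle Size Pricing with Correlated Valuations

### 4.1. Exchangeable Products

We say that $Y$ is *exchangeable within clusters* if its distribution is invariant under all permutations that map each cluster to itself. We impose no other condition on its dependence structure or its moments.

**Theorem 1.** *If $Y$ is exchangeable within clusters, then*
$$\mathrm{OPT}(Y)\le\gamma(D)\,\mathrm{BSP}(Y).$$
*The bound holds even if cluster $k$ offers only the $d_k$ sizes $1,3,7,\dots,N_k$. For one cluster, $\gamma(D)=(1+o(1))\ln\ln N$.*

For one cluster, the factor is below $5$ when $N\le10^3$ and below $6$ when $N\le10^6$.

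The intuition is as follows. Split the customer's ranking into his favorite product, the next two, the next four, and so on. Each block is a uniformly random set. On average, therefore, the mechanism treats a customer who wants only that block as a random posted price would. Repeat purchases let the customer shop for each block separately, which gives a lower bound on his surplus. On the other hand, whatever share of a block he gets for his total payment is available at the same payment to a customer who wants only that block. These two facts locate the mechanism between two BSP policies whose fees differ by a factor $D$. Randomizing over this range loses only a factor of about $\ln D$.

The simpler policies do not have this guarantee, and a single size no longer suffices.

**Proposition 1.** *For every $N$, there is an exchangeable $Y$ with zero costs and a constant $\kappa>0$ for which $\mathrm{BSP}^{\rm cc}(Y)\ge\kappa\log_4N$. On this instance, pure bundling, component pricing and two-part tariffs each earn at most $4\kappa$, and BSP with $s$ sizes earns at most $2\kappa s$.*

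### 4.2. Heterogeneous Products

Theorem 1 requires exact symmetry, and its policy assumes that the customer picks one size per cluster. The next theorem removes both restrictions at the expense of the constant.

**Theorem 2.** *Let $Y$ be arbitrary, and suppose that $Y\le Z$ coordinatewise almost surely, where $Z$ is exchangeable within clusters. Then*
$$\mathrm{OPT}(Y)\le2\gamma(2D^2)\,\mathrm{BSP}^{\rm cc}(Z).$$
*If also $Z\le\rho Y$ almost surely, then $\mathrm{OPT}(Y)\le2\rho\,\gamma(2D^2)\,\mathrm{BSP}^{\rm cc}(Y)$.*

The ratios $Y_i/Z_i$ may depend on the product and on $Z$ in any way. Since the number of clusters enters only through a logarithm, the firm can absorb large differences in scale by clustering.

**Corollary 1.** *Let $Y_i=w_iZ_i$, where $Z\ge0$ is exchangeable and the weights $w_i>0$ are arbitrary. There is a partition into at most $3\log_2N+2$ clusters, depending only on the weights, for which*
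$$\mathrm{OPT}(Y)\le6\gamma(2D^2)\,\mathrm{BSP}^{\rm cc}(Y),\qquad\text{and}\qquad\gamma(2D^2)=O(\log\log N).$$

This covers the cost-dependent valuations $X_i=c_i\tilde Z_i$ of Abdallah et al. (2017, Section 4.3), with $w_i=c_i$ and $Z_i=(\tilde Z_i-1)^+$. The $\tilde Z_i$ need only be exchangeable, and the fee is charged on top of cost.

The proof of Theorem 2 also applies at the opposite extreme, where all customers rank the products in the same way. Let $\mathrm{CP}(Y)=\sum_i\sup_tt\,\mathbb P(Y_i\ge t)$ be the optimal profit from component pricing.

**Proposition 2.** *If $Y_1\ge\dots\ge Y_N$ almost surely, then $\mathrm{OPT}(Y)\le2\gamma(2\lceil\log_2(N+1)\rceil)\,\mathrm{CP}(Y)$.*

This matches the $\Omega(\log\log N)$ bound of Chawla et al. (2022, Theorem 4.7) and answers the question in their introduction.

## 5. Bundle Size Pricing with Many Customer Types

We now turn to the large-scale regime with one cluster. In an *$m$-type model*, the customer has type $\tau\in\{1,\dots,m\}$ with probability $\alpha_\tau>0$. Given his type, his net values are i.i.d. with finite variance and mean $\mu_\tau$, where some $\mu_\tau$ is positive. The probabilities and distributions do not depend on $N$, and the types need not be ordered.

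**Theorem 3.** *In every $m$-type model,*
$$\limsup_{N\to\infty}\frac{\mathrm{OPT}(Y)}{\mathrm{BSP}^{\rm cc}(Y)}\le8\ln m+6.$$

One might expect symmetry to yield a constant factor. It does not, and a single construction shows that Theorems 1 and 3 both have the right order.

**Theorem 4.** *For every prime $k$, there is a model with zero costs and at most $k^4$ types that has the following property. For every $N\ge2k^2(2k^4)^{k^2+1}$, some mixed bundling policy with monotone subadditive prices earns at least $2^{-16}\lfloor\log_2k\rfloor$ times the profit of every vector of bundle size prices.*

The firm divides the statistically identical products into groups and sells combinations of quotas in different groups. Each customer's value is spread over $k$ out of $k^2$ possible scales of rarity. The pattern of these scales reveals something about his willingness to pay, and the quotas can be matched to it. BSP can charge only for intervals of ranks, and an interval reveals almost nothing about the pattern.

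**Corollary 2.** *For every list of cluster sizes, the supremum of $\mathrm{OPT}(Y)/\mathrm{BSP}(Y)$ over all $Y$ that are exchangeable within clusters and have $0<\mathrm{BSP}(Y)<\infty$ is $\Theta(1+\log D)$. For $m\ge2$, the supremum over $m$-type models of the limit superior of this ratio is $\Theta(\log m)$. The implied constants are absolute, and both statements also hold for $\mathrm{BSP}^{\rm cc}$.*

## 6. Bundle Size Pricing without Repeat Purchases or Returns

We next show that neither purchasing condition can be dropped, even when the types are ordered.

**Theorem 5.** *Let $H\ge4$ be an integer, let $m=2^H$, and let all products have marginal cost $c\ge0$. There is an $m$-type model, with types ordered by weak first-order stochastic dominance, such that for every $N\ge2^{16}H^6$ some mixed bundling policy earns at least*
$$\frac{m}{2^{15}(\log_2m)^3}$$
*times the profit of every vector of bundle size prices. If $c=0$, the policy limits the customer to one purchase. If $c>0$, it may allow any number of purchases, but it accepts no returns.*

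Taking $H$ of order $N^{1/6}$ gives a ratio of $2^{\Omega(N^{1/6})}$. With zero costs the ratio is at most $2^N$, since no single bundle earns more than optimal pure bundling.

The dependence on $m$ is optimal up to the logarithmic factor. Indeed, a flat fee just below $N\mu_\tau$ earns about $N\alpha_\tau\mu_\tau$, so BSP asymptotically obtains at least a $1/m$ share of the total surplus.

The theorem also shows that the level of a common marginal cost can matter once there are many types. Positive costs make overlapping purchases wasteful, and this allows mixed bundling to enforce a single purchase.

## 7. Conclusion

We have determined, up to constant factors, the worst-case loss from pricing by size when valuations are additive and exchangeable and customers can combine offers and return products at cost. The loss is unbounded, but it grows only as $\log\log N$ in the size of the catalog and as $\log m$ in the number of types. A firm that can prevent customers from combining offers may gain far more from mixed bundling.

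Our results have some limitations. They are worst-case bounds, so they do not account for the near-optimality of BSP in typical numerical instances. We have not optimized the constants in the lower bounds, whose instances are very large. We also do not treat budgets. The best constant in Theorem 1 and the exact growth in $N$ of the single-purchase ratio remain open.

## References

T. Abdallah, A. Asadpour, and J. Reed. Large-scale bundle size pricing: A theoretical analysis. Working paper, January 25, 2017.

M. Armstrong. Price discrimination by a many-product firm. *Review of Economic Studies*, 66, 1999.

S. Assadi, V. Kher, G. Li, and A. Schvartzman. Fine-grained buy-many mechanisms are not much better than bundling. arXiv:2205.14312, 2022.

M. Babaioff, N. Immorlica, B. Lucier, and S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. *Journal of the ACM*, 67, 2020.

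M. Babaioff, N. Nisan, and A. Rubinstein. Optimal deterministic mechanisms for an additive buyer. arXiv:1804.06867, 2018.

Y. Bakos and E. Brynjolfsson. Bundling information goods: Pricing, profits, and efficiency. *Management Science*, 45, 1999.

R. Ben-Moshe, S. Hart, and N. Nisan. Monotonic mechanisms for selling multiple goods. arXiv:2210.17150, 2022.

S. Bikhchandani and D. Mishra. Rank-preserving multidimensional mechanisms. *Journal of Economic Theory*, 2024.

P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing randomized allocations. *SODA*, 2010.

S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos. Pricing ordered items. *STOC*, 2022. arXiv:2106.04704.

S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. *EC*, 2019. arXiv:1902.10315.

X. Chen. Optimally selling heterogeneous objects by quantity. arXiv:2610.36244, 2026.

C. S. Chu, P. Leslie, and A. Sorensen. Bundle-size pricing as an approximation to mixed bundling. *American Economic Review*, 101, 2011.

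T. Cui, M. Hamilton, J. Lamperski, and K. Tari. Unit-demand pricing for min-buying customers. arXiv:2610.17450, 2026.

S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory*, 183, 2019.

S. Hart and P. J. Reny. Maximal revenue with multiple goods: Nonmonotonicity and other observations. *Theoretical Economics*, 10, 2015.

L. M. Hitt and P. Chen. Bundling with customer self-selection. *Management Science*, 51, 2005.

W. Ma and D. Simchi-Levi. Reaping the benefits of bundling under high production costs. arXiv:1512.02300, 2015.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

The optimality of the straight-jacket auction. arXiv:2612.34781, 2026.

# Appendix

## A. Proofs of Section 4

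### A.1. Preliminary Results

Fix a repeat-purchase mechanism. Since $u(0)\ge0$, we have $\pi(0)=u(0)=0$. Taking $y''=0$ in (1) gives
$$u(y)\ge y\cdot q(y')-\pi(y').\tag{A1}$$
Hence $u$ is a maximum of affine functions with gradients in $[0,1]^N$. Applying (1) at $y'+y''$ gives
$$u(y'+y'')\ge u(y')+u(y'').\tag{A2}$$

Fix a cluster, which we suppress in the notation. For a uniformly random $n$-element subset $B$ of the cluster, with indicator vector $\mathbf 1_B$, define
$$\varphi_n(a)=\mathbb E\big[u(a\mathbf 1_B/n)\big],\qquad C_n(\lambda)=\sup_{a\ge0}\big(a\lambda-\varphi_n(a)\big),\quad\lambda\in[0,1].$$
We use the convention $0\cdot\infty=0$.

**Lemma A1.** *(i) There is a non-decreasing $P_n:(0,1)\to[0,\infty]$ such that*
$$\varphi_n(a)=\int_0^1(a-P_n(\xi))^+d\xi,\qquad C_n(\lambda)=\int_0^\lambda P_n(\xi)\,d\xi.$$
*This also holds if $B$ is a fixed set.*

*(ii) If $n\le n'$, then $\varphi_{n'}\le\varphi_n$ and $C_n\le C_{n'}\le2(n'/n)C_n$.*

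*Proof.* (i) The function $\varphi_n$ is convex and Lipschitz, vanishes at $0$, and has right derivative $\varphi_n'\in[0,1]$. Let $P_n(\xi)=\inf\{a\ge0:\varphi_n'(a)\ge\xi\}$. The set $\{\xi:P_n(\xi)\le a\}$ has measure $\varphi'_n(a)$, and integrating in $a$ gives the first identity. It follows that
$$a\lambda-\varphi_n(a)=\int_0^\lambda\min(a,P_n)\,d\xi-\int_\lambda^1(a-P_n)^+d\xi\le\int_0^\lambda P_n\,d\xi.$$
If $0<\lambda<1$ and $P_n(\lambda)<\infty$, equality holds at $a=P_n(\lambda)$. If $\lambda=0$, it holds at $a=0$. In the remaining cases, let $a\to\infty$.

(ii) For an $n'$-set $B'$, the vector $\mathbf 1_{B'}/n'$ is the average of $\mathbf 1_B/n$ over the $n$-subsets $B$ of $B'$. Convexity gives $\varphi_{n'}\le\varphi_n$, and so $C_n\le C_{n'}$.

Next, split a uniform $n'$-set at random into $s=\lceil n'/n\rceil$ non-empty parts of sizes $l_1,\dots,l_s\le n$. By (A2), the inequality just proved, and convexity,
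$$\varphi_{n'}(a)\ge\sum_i\varphi_{l_i}(al_i/n')\ge\sum_i\varphi_n(al_i/n')\ge s\,\varphi_n(a/s).$$
Thus $C_{n'}\le sC_n\le2(n'/n)C_n$. ∎

For a clustered policy $f$, let $U(f;y)$ be the customer's surplus and $\Pi(f;y)$ the total fee that he pays. Given a measurable family of policies $(f_\xi)_{0<\xi<1}$ and $\theta\in(0,1)$, set
$$\Delta_\theta(y)=\int_0^1\big[U(\theta f_\xi;y)-U(f_\xi;y)\big]\,d\xi.$$
This quantity is additive over clusters. Part (i) of the next lemma is the scaling argument of Chawla et al. (2019, Lemma 3.1), and part (ii) is due to Hart and Reny (2015).

**Lemma A2.** *(i) $\mathbb E[\Delta_\theta(Y)]\le\ln(1/\theta)\,\mathrm{BSP}(Y)$. If all the $f_\xi$ are concave, the same holds with $\mathrm{BSP}^{\rm cc}$.*

*(ii) If $Y\le\rho Y'$ almost surely, then $\mathrm{BSP}^{\rm cc}(Y)\le\rho\,\mathrm{BSP}^{\rm cc}(Y')$.*

*Proof.* (i) The map $t\mapsto U(tf;y)$ is continuous and piecewise linear on $t>0$, with derivative $-\Pi(tf;y)/t$ away from its breakpoints. Hence
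$$\Delta_\theta(y)=\int_0^1\int_\theta^1\Pi(tf_\xi;y)\,\frac{dt}t\,d\xi.$$
Now take expectations.

(ii) If $y\le y'$, then in each cluster the difference $V'(n)-V(n)$ between their valuation curves is non-decreasing. So $y'$ chooses a weakly larger size and pays a weakly larger fee. Scaling the fees by $\rho$ completes the proof. ∎

We will use the following fact about numbers $A,A'\in[0,\infty]$ and $x\ge1$:
$$(1-\theta x)A\le\ln(1/\theta)A'\ \text{ for all }\theta\in(0,1/x)\quad\Longrightarrow\quad A\le\gamma(x)A'.\tag{A3}$$
For $x>1$, take $\theta=1/(x\gamma(x))$. For $x=1$, let $\theta\to1$.

**Lemma A3.** *In one cluster, fix sizes $0=n_0<n_1<\dots<n_d$ and define the concave schedules*
$$f_\xi(n)=\sum_{j=1}^dP_{n_j}(\xi)\min(n/n_j,1).$$
*Given $y$, let $a_j=V(n_j)-V(n_{j-1})$. If $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$ and $C_{n_j}(\lambda_j)\le R<\infty$ for all $j$, then*
$$\Delta_\theta(y)\ge\sum_j\big(a_j\lambda_j-\varphi_{n_j}(a_j)\big)-\theta d^2R-e$$
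*in each of the following cases.*

*(a) The sorted values are constant on each interval of ranks $(n_{j-1},n_j]$ and zero after $n_d$, and $e=0$.*

*(b) The size $n_d$ is that of the cluster, and $e=\max_ja_j$.*

*Proof.* Facing $\theta f_\xi$, the customer can choose the size $n_J$, where $J$ is the number of indices $j$ with $\xi\le\lambda_j$. Averaged over $\xi$, his value is $\sum_ja_j\lambda_j$. Moreover,
$$\min(n_J/n_j,1)\le\sum_{i\le j}(n_i/n_j)1\{\xi\le\lambda_i\}.$$
By Lemma A1, his average fee is therefore at most
$$\theta\sum_{i\le j}\frac{n_i}{n_j}C_{n_j}(\lambda_i)\le\theta\Big(d+2\binom d2\Big)R=\theta d^2R.$$

Facing $f_\xi$, he obtains at most $\sum_j(a_j-P_{n_j}(\xi))^+$ from any of the sizes $n_0,\dots,n_d$. This bound averages to $\sum_j\varphi_{n_j}(a_j)$. It remains to consider other sizes, and we may assume that $f_\xi$ is finite. In case (a), $V-f_\xi$ is linear between consecutive $n_j$ and non-increasing after $n_d$, so no other size is better. In case (b), rounding a size down to the nearest $n_j$ reduces his surplus by at most $\max_ja_j$. ∎

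Now let $Y$ be exchangeable within clusters. Rank the products in each cluster by decreasing net value, breaking ties uniformly at random. Let $z$ collect the sorted values of all clusters. Conditional on $z$, the rankings are uniformly distributed. Put $r=\mathbb E[\pi(Y)\mid z]$, which is finite because $\pi(Y)\le\sum_iY_i$.

Within a cluster, write $z_1\ge z_2\ge\cdots$ for the sorted values. Let $\bar q_i$ be the conditional probability that the product of rank $i$ is received, and let $\lambda(n)=(\bar q_1+\dots+\bar q_n)/n$.

**Lemma A4.** *The sequence $\bar q_i$ is non-increasing, and $C_n(\lambda(n))\le r$ for every $n$. If the ranks of every cluster are partitioned into blocks $I$, and $a_I=\sum_{i\in I}z_i$, then*
$$r\le\sum_I\Big(\sum_{i\in I}z_i\bar q_i-\varphi_{|I|}(a_I)\Big).\tag{A4}$$

*Proof.* Obtain $Y'$ from $Y$ by swapping the values of the products of ranks $i<i'$. Two applications of (A1) give $(Y-Y')\cdot(q(Y)-q(Y'))\ge0$. The swapped ranking is also uniform, so taking conditional expectations gives $2(z_i-z_{i'})(\bar q_i-\bar q_{i'})\ge0$. If $z_i=z_{i'}$, then $Y'=Y$ and the same symmetry gives $\bar q_i=\bar q_{i'}$. This proves the first claim.

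The set $B$ of the $n$ highest-ranked products is conditionally uniform. Apply (A1) with $y=a\mathbf 1_B/n$ and $y'=Y$, and take conditional expectations. We obtain $\varphi_n(a)\ge a\lambda(n)-r$ for all $a$, which is the second claim.

Finally, let $Y^I$ equal $Y$ on the products with ranks in $I$ and zero elsewhere. By (A2), $u(Y)\ge\sum_Iu(Y^I)$. These products form a uniform set and are uniformly ordered within it. Jensen's inequality thus gives $\mathbb E[u(Y^I)\mid z]\ge\varphi_{|I|}(a_I)$. Since $\pi(Y)=Y\cdot q(Y)-u(Y)$, we obtain (A4). ∎

### A.2. Proofs of Section 4.1

In cluster $k$, define the *dyadic blocks* of ranks by
$$n_j=2^{j-1},\qquad I_j=[n_j,2n_j)\cap\{1,\dots,N_k\},\qquad j=1,\dots,d_k,$$
and put $n_0=0$. There are $D$ blocks in all clusters together.

*Proof of Theorem 1.* Let $a_j=a_{I_j}$ and $\lambda_j=\lambda(n_j)$. By Lemma A4, the $\lambda_j$ are non-increasing within each cluster, and $\bar q_i\le\lambda_j$ for $i\in I_j$. Since $|I_j|\le n_j$, (A4) and Lemma A1(ii) give
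$$r\le\sum\big(a_j\lambda_j-\varphi_{n_j}(a_j)\big),$$
where the sum is over all $D$ blocks.

In each cluster, use the schedule $f_\xi(n)=\sum_{j:\,n_j\le n}P_{n_j}(\xi)$, which does not depend on $z$. It is constant on each block, so only the last size in a block is ever chosen. The customer's surplus under $f_\xi$ is at most $\sum(a_j-P_{n_j}(\xi))^+$, which averages to $\sum\varphi_{n_j}(a_j)$.

Under $\theta f_\xi$, he can buy exactly the blocks with $\xi\le\lambda_j$, because these form an initial segment in each cluster. His average surplus is therefore at least
$$\sum\big(a_j\lambda_j-\theta C_{n_j}(\lambda_j)\big)\ge\sum a_j\lambda_j-\theta Dr.$$
Hence $\Delta_\theta(Y)\ge(1-\theta D)r$. The theorem follows from Lemma A2(i) and (A3). ∎

*Proof of Proposition 1.* For $j=0,\dots,\lfloor\log_4N\rfloor$, let the customer have type $j$ with probability $\kappa2^{-j}$, where $\kappa$ is the normalizing constant. Type $j$ values a uniformly random set of $4^j$ products at $2^{-j}$ each, and all other products at zero. Under $f(n)=\sqrt n$, he chooses size $4^j$ and pays $2^j$. This gives the first claim.

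The total value is at least $t$ with probability at most $2\kappa/t$. So any one bundle price or entry fee contributes at most $2\kappa$. Also,
$$\mathbb P(Y_i\ge t)=\sum_{j:\,2^j\le1/t}\kappa2^j/N\le2\kappa/(tN).$$
So per-product prices contribute at most $2\kappa$ in total, with or without an entry fee. ∎

### A.3. Proofs of Section 4.2

*Proof of Theorem 2.* Rank the products by $Z$, breaking ties uniformly at random, and condition on the sorted values $z$ of $Z$. Let $r=\mathbb E[\pi(Y)\mid z]$.

For each dyadic block, fix a set of exactly $n_j$ ranks in its cluster that contains $I_j$. Let $B_j$ be the set of products with these ranks. It is conditionally uniform. Define
$$a_j=2(n_j-n_{j-1})z_{n_j}\ge n_jz_{n_j},\qquad y^j=a_j\mathbf 1_{B_j}/n_j,\qquad(q^j,\pi^j)=(q(y^j),\pi(y^j)).$$
Let $Y^j$ be the restriction of $Y$ to the products with ranks in $I_j$. Then $0\le Y^j\le y^j$, and $Y$ is the sum of the $Y^j$ over all $D$ blocks. By (A2) and (A1), $u(Y)\ge\sum(Y^j\cdot q^j-\pi^j)$. Consequently,
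$$\begin{aligned}\pi(Y)&\le\sum\big[Y^j\cdot(q(Y)-q^j)+\pi^j\big]\\&\le\sum\big[y^j\cdot\big((q(Y)\vee q^j)-q^j\big)+\pi^j\big]\\&=\sum\big[y^j\cdot(q(Y)\vee q^j)-u(y^j)\big].\end{aligned}$$
Each term of the last sum is at least $\pi^j\ge0$. Set
$$\lambda_j=\frac1{n_j}\mathbb E\big[\mathbf 1_{B_j}\cdot(q(Y)\vee q^j)\,\big|\,z\big],\qquad G=\sum\big(a_j\lambda_j-\varphi_{n_j}(a_j)\big).$$
Taking conditional expectations shows that $G\ge r$ and $G\ge\mathbb E[\pi^j\mid z]$ for every block.

Next, apply (1) with $y=a\mathbf 1_{B_j}/n_j$, $y'=Y$ and $y''=y^j$. Taking conditional expectations gives $\varphi_{n_j}(a)\ge a\lambda_j-2G$ for all $a$. We have thus shown that
$$r\le G\qquad\text{and}\qquad C_{n_j}(\lambda_j)\le2G\ \text{ for every block.}\tag{A5}$$

Within each cluster, let $\bar\lambda_j=\max_{i\ge j}\lambda_i$. This sequence is non-increasing and dominates $\lambda_j$. Since $C_{n_j}\le C_{n_i}$ for $i\ge j$, it also satisfies $C_{n_j}(\bar\lambda_j)\le2G$.

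Let $\hat Z$ assign the value $2z_{n_j}$ to the products with ranks in $(n_{j-1},n_j]$, and zero to the remaining products. Then $\hat Z\le2Z$, and the total value of these ranks is $a_j$. Apply Lemma A3(a) in every cluster. For $\theta<1/(2D^2)$, we obtain
$$\Delta_\theta(\hat Z)\ge G-2\theta G\sum_kd_k^2\ge(1-2\theta D^2)\,r.$$
By Lemma A2 and (A3),
$$\mathbb E[\pi(Y)]\le\gamma(2D^2)\,\mathrm{BSP}^{\rm cc}(\hat Z)\le2\gamma(2D^2)\,\mathrm{BSP}^{\rm cc}(Z).$$
The second statement follows from Lemma A2(ii). ∎

*Proof of Corollary 1.* The case $N=1$ follows from Theorem 2, so let $N\ge2$. Normalize $\max_iw_i=1$ and put $L=\lceil3\log_2N\rceil$. For $k=0,\dots,L-1$, cluster $k$ consists of the products with $w_i\in(2^{-k-1},2^{-k}]$. Cluster $L$ consists of the rest, and empty clusters are discarded. Thus $D=O(\log^2N)$.

Set $Z'_i=2^{-k}Z_i$ on cluster $k$. Then $Y\le Z'$, and $Z'$ is exchangeable within clusters. By Theorem 2, it suffices to show that $\mathrm{BSP}^{\rm cc}(Z')\le3\,\mathrm{BSP}^{\rm cc}(Y)$.

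On the clusters $k<L$ we have $Z'\le2Y$, so together they contribute at most $2\,\mathrm{BSP}^{\rm cc}(Y)$. On cluster $L$, consider a concave schedule with $f(1)=t<\infty$. It charges at most $Nt$, and it makes a sale only if $N^{-3}\sum_iZ_i\ge t$. This requires $Z_i\ge N^2t$ for some $i$. The schedule therefore earns at most $N^2t\,\mathbb P(Z_1\ge N^2t)$. Under $Y$, the linear schedule with slope $N^2t$ earns at least this much on cluster $0$, which contains a product of weight $1$. ∎

*Proof of Proposition 2.* Let $d=\lceil\log_2(N+1)\rceil$. Follow the proof of Theorem 2 with $Z=Y$ and the fixed ranking $1,\dots,N$. The sets $B_j$ are now fixed, and we define $\varphi_{n_j}$, $P_{n_j}$ and $C_{n_j}$ from them. The derivation of (A5) is unchanged, and $r=\pi(Y)$.

Consider an auxiliary market with $d$ clusters of one product each, in which product $j$ has value $a_j$ and fee $P_{n_j}(\xi)$. The average surplus there is $\sum_j\varphi_{n_j}(a_j)$. When fees are scaled by $\theta$, the customer can buy product $j$ whenever $\xi\le\lambda_j$. By (A5), $\Delta_\theta\ge(1-2\theta d)G$.

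Write $\mathcal R(W)=\sup_tt\,\mathbb P(W\ge t)$. Lemma A2(i) and (A3) give
$$\mathbb E[\pi(Y)]\le\gamma(2d)\sum_j\mathcal R(a_j)=2\gamma(2d)\sum_j(n_j-n_{j-1})\mathcal R(Y_{n_j}).$$
The last sum is at most $\mathrm{CP}(Y)$, because $Y_i\ge Y_{n_j}$ for $i\le n_j$. ∎

## B. Proofs of Section 5

### B.1. The Upper Bound

*Proof of Theorem 3.* Let $F_\tau$ be the distribution of a net value of type $\tau$, and let $\bar V_\tau(t)=\int_0^tF_\tau^{-1}(1-s)\,ds$. By Lemma A1 of Abdallah et al. (2017), $V(\lfloor Nt\rfloor)/N\to\bar V_\tau(t)$ almost surely given type $\tau$, for each $t\in[0,1]$.

For each $\tau$ and each $i=1,\dots,m-1$, choose a point $t$ with $\bar V_\tau(t)=i\mu_\tau/m$. Let $n_1<\dots<n_d=N$ be the distinct positive integers among $N$ and the numbers $\lfloor Nt\rfloor$. Then $d\le m^2$. Put $n_0=0$, $a_j=V(n_j)-V(n_{j-1})$ and $e=\max_ja_j$.

Given type $\tau$, we have $\limsup e/N\le\mu_\tau/m$ almost surely. Also $e/N\le V(N)/N$, which is bounded in $L^2$. Hence
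$$\limsup_{N\to\infty}\frac{\mathbb E[e]}N\le\frac1m\sum_\tau\alpha_\tau\mu_\tau\le\max_\tau\alpha_\tau\mu_\tau\le\liminf_{N\to\infty}\frac{\mathrm{BSP}^{\rm cc}(Y)}N.\tag{B1}$$
The last inequality follows from the law of large numbers, using a flat fee $(1-\epsilon)N\mu_\tau$ and letting $\epsilon\to0$.

Fix a mechanism, and let $\lambda_j=\lambda(n_j)$ and $\lambda_0=1$. By Lemma A4, $\bar q_i\le\lambda_{j-1}$ for $i\in(n_{j-1},n_j]$. Moreover, $\sum_ja_j(\lambda_{j-1}-\lambda_j)\le e$. So (A4) and Lemma A1(ii) give
$$r-e\le\sum_j\big(a_j\lambda_j-\varphi_{n_j}(a_j)\big).$$
Lemma A3(b) with $R=r$ and $\theta=1/(2m^4)$ now yields $\Delta_\theta(Y)\ge r/2-2e$. By Lemma A2(i),
$$\mathrm{OPT}(Y)\le2\ln(2m^4)\,\mathrm{BSP}^{\rm cc}(Y)+4\,\mathbb E[e].$$
The theorem follows from (B1), since $2\ln2+4<6$. ∎

### B.2. The Lower Bound

We first bound the profit of an arbitrary vector of fees, which need not be monotone.

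**Lemma B1.** *Let $E$ be an event and $\nu$ a non-decreasing function on $\{0,\dots,N\}$ with $\nu(0)=0$. Suppose that*
$$t\,\mathbb P\big(V(b)-V(a)\ge t,\ E\big)\le\nu(b)-\nu(a)$$
*for all $t>0$ and all sizes $a\le b$. Then every fee vector with $f(0)=0$ earns an expected profit of at most $8\nu(N)$ on $E$.*

*Proof.* For $i\in\mathbb Z$, let $b_i$ be the largest size whose fee is at most $2^i$. A customer who pays a fee in $(2^i,2^{i+1}]$ chooses a size at most $b_{i+1}$ and weakly prefers it to $b_{i-1}$. Hence $V(b_{i+1})-V(b_{i-1})\ge2^{i-1}$. The profit on $E$ is therefore at most $4\sum_i(\nu(b_{i+1})-\nu(b_{i-1}))\le8\nu(N)$. ∎

We also use the following observation. Suppose that a random variable $A$ takes values among the powers of two, with $\mathbb P(A=a)\le\kappa/a$. Then $\mathbb P(A\ge t)\le2\kappa/t$. So for every $W\ge0$ that is independent of $A$,
$$t\,\mathbb P(AW\ge t)\le2\kappa\,\mathbb E[W].\tag{B2}$$

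*Proof of Theorem 4.* Set
$$J=k^2,\qquad h=2k^4,\qquad L=\lfloor\log_2k\rfloor,\qquad\epsilon_j=h^{j-J-1}\quad(j=1,\dots,J).$$
Identify the *class* $j=kx+y+1$ with the point $(x,y)\in\{0,\dots,k-1\}^2$. *Column* $x$ consists of the $k$ consecutive classes with first coordinate $x$. A *line of slope $s$* is a set $\{(x,y):y\equiv sx+y_0\pmod k\}$. Each line has one point in every column. The $k$ lines of a given slope partition the classes, and lines of different slopes meet in exactly one point.

**The types.** A type is a triple $(\ell,s,T)$, where $\ell\in\{J+1,\dots,2J\}$, $s\in\{1,\dots,L\}$, and $T$ is a line of slope $s$. There are $JLk\le k^4$ types. Put $A=2^{L\ell+s}$, and note that $A$ determines $(\ell,s)$. The pair $(\ell,s)$ has probability $\kappa/A$, where $\kappa$ is the normalizing constant. Given the pair, $T$ is uniform among the lines of slope $s$.

Given the type, each product independently has class $j$ with probability $\epsilon_j$, for $j\in T$, and is then worth $A/\epsilon_j$. With the remaining probability it has no class and is worth zero.

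**The mixed bundling policy.** Let $n$ be the largest multiple of $h^{J+1}$ with $2Jn\le N$. By the assumption on $N$, we have $n\ge N/(4J)$. Form disjoint groups $1,\dots,2J$ of $n$ products each.

For each triple $(\ell,s,T)$, the firm makes an offer at the price $knA/4$. This offer lets the customer choose up to $n\epsilon_j$ products from group $\ell-j$, for every $j\in T$. Note that $n\epsilon_j$ is a positive multiple of $h^j$. The price of a bundle is the least total price of a collection of offers, with repetition, that covers it. Bundles that cannot be covered have infinite price. These prices are monotone and subadditive.

Fix a type $(\ell,s,T)$, and let $p=knA/4$ be the price of its own offer. Consider the event that, for every $j\in T$, group $\ell-j$ contains at least $n\epsilon_j/2$ products of class $j$. By Chebyshev's inequality, it fails with probability at most $\sum_j4h^{-j}<1/2$. On this event, select exactly $n\epsilon_j/2$ such products for each $j\in T$ and call them *targets*. Their total value is $knA/2=2p$.

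We claim that an offer with price $p'<p$ covers targets worth at most $2p'$. There are two cases.

- The offer has the same $\ell$ and a smaller slope. Its line meets $T$ once, so it covers targets worth at most $nA/2=2p/k$. Its price satisfies $p'\ge2^{-L}p\ge p/k$.
- The offer has first index $\ell-\delta$ with $\delta\ge1$. Its quota in group $\ell-j$ is at most $n\epsilon_jh^{-\delta}$, so it covers targets worth at most $knAh^{-\delta}=4ph^{-\delta}$. Its price satisfies $p'\ge pk^{-\delta-1}$, and $4k^{\delta+1}h^{-\delta}\le2$.

A customer who pays less than $p/2$ therefore misses targets worth more than $p$. He would strictly gain by adding his own offer, which covers all the targets. So he pays at least $p/2$ on the event, and the expected profit is at least
$$\sum_{\ell,s}\frac\kappa A\cdot\frac12\cdot\frac{knA}8=\frac{\kappa JLkn}{16}\ge\frac{\kappa LkN}{64}.\tag{B3}$$

**The profit of BSP.** Let $E$ be the event that, for every $j\in T$, at most $4N\epsilon_j$ products have a class less than or equal to $j$. Given the type, this count has mean and variance at most $2N\epsilon_j$. Since $N\epsilon_1\ge2Jh=4k^6$, Chebyshev's inequality gives
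$$\mathbb P(E^c\mid\text{type})\le\sum_j\frac1{2N\epsilon_j}\le\frac1{4k^6}.$$
Given the type, $V(N)/A$ has mean $kN$ and variance at most $2N/\epsilon_1$, so its second moment is at most $4k^2N^2$. By the Cauchy–Schwarz inequality, $\mathbb E[V(N)1_{E^c}\mid\text{type}]\le AN/k^2$. Summing over the $JL$ pairs $(\ell,s)$ shows that any policy earns at most $\kappa LN\le\kappa kN$ on $E^c$.

Values decrease with the class, so on $E$ a product of class $j$ has rank at most $4N\epsilon_j$. For sizes $a\le b$, it follows that on $E$
$$V(b)-V(a)\le A\sum_{j\in T}\omega_j,\qquad\text{where}\quad\omega_j=\min(b/\epsilon_j,4N)-\min(a/\epsilon_j,4N).$$
The deterministic sequence $\omega_1,\dots,\omega_J$ is unimodal. Indeed, it equals $(4N-a/\epsilon_j)^+$ while $4N\epsilon_j\le b$, and it equals $(b-a)/\epsilon_j$ afterwards. Choose $j^*$ such that the sequence is non-decreasing up to $j^*$ and non-increasing from $j^*$ on. Let $x^*$ be the column of $j^*$.

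Let $\bar\omega_x$ be the average of $\omega_j$ over column $x$, and put $\bar\omega=\sum_x\bar\omega_x$. Let $W_x$ be the value of $\omega_j$ at the point of $T$ in column $x$. Given $A$, this point is uniform in the column. So each $W_x$, taken by itself, is independent of $A$ and has mean $\bar\omega_x$.

By unimodality, $W_x\le\bar\omega_{x+1}$ for $x\le x^*-2$, and $W_x\le\bar\omega_{x-1}$ for $x\ge x^*+2$. Hence, omitting columns that do not exist,
$$\sum_{j\in T}\omega_j\le\bar\omega+W_{x^*-1}+W_{x^*}+W_{x^*+1}.$$
The means of these four terms add up to at most $2\bar\omega$. Applying (B2) to each term with threshold $t/4$ gives
$$t\,\mathbb P\big(V(b)-V(a)\ge t,\ E\big)\le16\kappa\bar\omega=\nu(b)-\nu(a),$$
where $\nu(b)=(16\kappa/k)\sum_{j=1}^J\min(b/\epsilon_j,4N)$. Since $\nu(N)\le64\kappa kN$, Lemma B1 bounds the profit on $E$ by $512\kappa kN$.

Every vector of bundle size prices thus earns at most $513\kappa kN$. Comparing with (B3) and using $64\cdot513<2^{16}$ completes the proof. ∎

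*Proof of Corollary 2.* The upper bounds follow from Theorems 2 and 3, since $\mathrm{BSP}^{\rm cc}\le\mathrm{BSP}$. Deterministic values give a ratio of $1$, so it suffices to prove the lower bounds for large $D$ and $m$.

By Bertrand's postulate, there is a prime $k$ of order $m^{1/4}$ with $k^4\le m$. Theorem 4, with types duplicated if necessary, gives the bound $\Omega(\log m)$. Likewise, for a cluster of size $N'$ there is a prime that satisfies the size condition of Theorem 4 and has $\log k=\Omega(\log\log N')$. Using this instance in the largest cluster, and zero values elsewhere, gives a ratio $\Omega(\log d_{\max})$, where $d_{\max}$ is the largest of $d_1,\dots,d_K$.

Since $D\le Kd_{\max}$, it remains to obtain a ratio $\Omega(\log K)$. Draw a uniform permutation $\sigma$ of the clusters, and give each product in cluster $i$ the value $1/(\sigma(i)N_i)$. Pure bundling earns $\sum_{i\le K}1/i\ge\ln K$. In cluster $i$, Lemma B1 applies with $E$ the sure event and $\nu(b)=b/(KN_i)$. Hence clustered BSP earns at most $8$. ∎

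## C. Proofs of Section 6

*Proof of Theorem 5.* We first take $c=0$.

**The types.** For $l=1,\dots,H$, set
$$\delta=\frac1{8H},\qquad\eta=\frac1{32H^2},\qquad t_l=\frac34+(2l-1)\delta,\qquad v_l=2-\frac{l-1}H.$$
For $\beta\in\{0,1\}^H$, let $Q_\beta$ equal $2$ on $[0,3/4]$, equal $v_l$ on $(t_l-\delta,t_l]$, and equal $v_l-\beta_l/H$ on $(t_l,t_l+\delta]$. This is a non-increasing function from $[0,1]$ to $[1,2]$. Put $\bar V_\beta(t)=\int_0^tQ_\beta$.

Enumerate $\{0,1\}^H$ as $\beta^1,\dots,\beta^m$. Type $i$ has probability $\kappa2^{-i}$, where $\kappa$ is the normalizing constant. His *base values* are independent copies of $Q_{\beta^i}(\xi)$ with $\xi$ uniform on $[0,1]$, and his values are $2^i$ times his base values. They lie in $[2^i,2^{i+1}]$, so the types are stochastically ordered.

**The profit of BSP.** For type $i$ we have $V(b)-V(a)\le2^{i+1}(b-a)$. By (B2), Lemma B1 applies with $E$ the sure event and $\nu(b)=4\kappa b$. So every vector of bundle size prices earns at most $32\kappa N$.

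**The mixed bundling policy.** Let $n$ be the largest multiple of $32H^2$ with $2Hn\le N$. Then $n\ge N/(4H)$ and $n\ge2^{15}H^5$. Form $H$ pairs of disjoint groups, each group containing $n$ products. In pair $l$ there are two options:

- Option $0$ lets the customer choose $n(t_l-\delta)$ products from the first group and $n(t_l+\delta)$ from the second.
- Option $1$ lets him choose $n(t_l-\eta)$ products from the first group and $nt_l$ from the second.

All these quotas are integers. Offer $i$ consists of option $\beta^i_l$ in each pair $l$, together with all products outside the groups. Its price is $2^in\eta/4$.

A direct calculation gives
$$\big[\bar V_\beta(t_l-\delta)+\bar V_\beta(t_l+\delta)\big]-\big[\bar V_\beta(t_l-\eta)+\bar V_\beta(t_l)\big]=\eta(v_l-4\beta_l).$$
Under the curve $\bar V_\beta$, option $\beta_l$ is therefore better than the other option by at least $\eta$.

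Fix type $i$ and a group. Let $F$ be the distribution function of a base value, and $\hat F$ its empirical version in the group. The $L^1$ distance between two quantile functions equals the $L^1$ distance between their distribution functions. Hence the sum of the $nt$ largest base values, divided by $n$, differs from $\bar V_{\beta^i}(t)$ by at most $\int_1^2|\hat F-F|\le\sup|\hat F-F|$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), $\mathbb P(\sup|\hat F-F|>x)\le2\exp(-2nx^2)$. Take $x=\eta/8$. With probability at least $1-4H\exp(-H)>1/2$, the error is then at most $\eta/8$ in all $2H$ groups.

On this event, type $i$ values offer $i$ at least $2^in\eta/2$ more than any other offer, and at least this much more than buying nothing. This margin exceeds the price of offer $i$, so he buys it. The expected profit is at least
$$\sum_{i=1}^m\kappa2^{-i}\cdot\frac12\cdot\frac{2^in\eta}4\ge\frac{\kappa mN}{2^{10}H^3}.$$
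Dividing by $32\kappa N$ gives the stated ratio.

**Positive costs.** Now let $c>0$. Multiply all values and prices above by $c\,2^{-m-3}$. Then add $c$ to every value, and add $c|S|$ to the price of every offered bundle $S$. For a customer who makes one purchase, both profit bounds are simply rescaled.

Each offered bundle has at least $3N/4$ products, so any two share at least $N/2$. Without returns, a customer who buys two or more bundles pays at least $cN/2$ for duplicates. His total net value is at most $cN/4$, so his surplus would be negative. He therefore makes at most one purchase, and the ratio is unchanged. ∎
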